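# A Short Proof of the Complexity Bounds for Stochastic Trust-Region Methods with Radius Depending on the Model Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Yuan stated that their stochastic trust-region method STRME needs $O(\epsilon^{-2})$, $O(\epsilon^{-1})$ and $O(\log(1/\epsilon))$ iterations in expectation on non-convex, convex and strongly convex problems. As printed, these statements are false, already for $f(x)=x^2/2$. We replace one moment condition by the conditional form that their own argument requires, and relax that form to allow uphill steps. We then derive all three bounds from a single inequality. The proof subtracts a gradient term from the optimality gap, where earlier proofs add one. It needs no estimate of the next gradient, no balancing parameter and no renewal–reward theorem, and it gives smaller leading constants.

## 1 Introduction

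We study the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$
for a continuously differentiable $f$ that is bounded below. Values and gradients are available only through random approximations, as happens when an expected loss is estimated by sample averages.

Trust-region methods for (1.1), such as STORM [2], enlarge a step parameter when the estimated decrease is satisfactory and shrink it otherwise. In the method STRME of Wang and Yuan [1], the radius is this parameter times the norm of the model gradient. Their main result, Theorems 3.2–3.4 of [1], bounds the expected number of iterations for non-convex, convex and strongly convex objectives.

Such bounds have been proved in two ways. Cartis and Scheinberg [3] and Gratton et al. [4] count iterations of several types. They use exact function values, so $f$ never increases. Later counting arguments [5, 6, 7] allow noise of a fixed absolute level, which limits the attainable accuracy.

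When the noise scales with the progress of the method, one usually adds a step-dependent term to $f-f^*$ and shows that the sum decreases in expectation. A renewal–reward theorem of Blanchet et al. [8] then bounds the stopping time. Paquette and Scheinberg [9] treat line search in this way, and [1] follows them with the function
$$\nu\,(f(x_k)-f^*)+(1-\nu)L^{-2}\mu_k\|\nabla f(x_k)\|^2,\tag{1.2}$$
where $\mu_k$ is the step parameter and $L$ is a Lipschitz constant of $\nabla f$. Since the gradient term is added, its value at the next iterate must be bounded from above. This leads to six cases, several constraints on $\nu$, and a probability threshold of at least $16/17$. Recently, Dzahini, Shashaani and Cartis [10] replaced the renewal–reward step by a direct count, whose input is still supplied by a separate drift estimate. Rieussec and Bastin [11] specialized the analysis of [1] to exact data.

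In this paper the gradient term is *subtracted*. Its value at a new iterate can then be discarded, and its weight is chosen so that it doubles when an accurate iteration is rejected. We have not seen this device elsewhere.

The other ingredients are known. A penalty on the logarithm of a badly scaled step parameter was used for evolution strategies by Akimoto, Auger and Glasmachers [12]; here it does the work of the counts in [3, 10]. Rescaling a potential by an integral is the variable drift technique [13], and it covers the transformations $1/t$ and $\log t$ used in [1, 3, 9]. The deterministic trust-region estimates are standard [1, 2], and we reprove them.

Our contributions are as follows.

1. We show that Theorems 3.1–3.4 of [1] fail as printed, however close to one the accuracy probabilities are. Some hypothesis must therefore change. We change Assumption 1(iii) of [1].
2. We prove the three corrected complexity bounds by one short, self-contained argument. Under the condition that the proof in [1] needs, the probability threshold drops to $1/2$.
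3. The same argument allows accepted uphill steps. It does not require the iterates to stay in the initial level set.

Section 2 sets up the framework and states a general bound on the stopping time. Section 3 applies it to STRME. Section 4 gives the counterexample and Section 5 concludes. The proofs for Sections 2 and 3 are in the Appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $t^+=\max\{t,0\}$, $f^*=\inf f$ and $t_0=f(x_0)-f^*$. Statement numbers in [1] and [9] refer to the arXiv versions, and our comments on [1] concern that version.

## 2 A generic framework with random models and estimates

**Algorithm 2.1.** Fix $x_0$, $\gamma>1$, $\eta_1\in(0,1)$ and $0<\mu_0\le\mu_{\max}$. For $k=0,1,\dots$:

1. Draw a model $m_k$ of $f$ near $x_k$ and set the radius $\delta_k=\delta(m_k,\mu_k)$.
2. Compute a step $d_k$ with $\|d_k\|\le\delta_k$.
3. Draw estimates $f_k^0$ of $f(x_k)$ and $f_k^d$ of $f(x_k+d_k)$.
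4. If $f_k^0-f_k^d\ge\eta_1\big(m_k(x_k)-m_k(x_k+d_k)\big)$, the iteration is *successful*: set $x_{k+1}=x_k+d_k$ and $\mu_{k+1}=\min\{\gamma\mu_k,\mu_{\max}\}$. Otherwise it is *failed*: set $x_{k+1}=x_k$ and $\mu_{k+1}=\mu_k/\gamma$.

The random variables with realizations $x_k,\mu_k,m_k,\delta_k,d_k,f_k^0,f_k^d$ are denoted by $X_k,\Lambda_k,M_k,\Delta_k,D_k,F_k^0,F_k^d$. The $\sigma$-algebra $\mathcal F_{k-1}$ records everything before iteration $k$, and $\mathcal F_{k-1/2}$ also records $M_k$ and $D_k$. We abbreviate
$$r_k=\|\nabla f(X_k)\|^2,\qquad e_k=|F_k^0-f(X_k)|+|F_k^d-f(X_k+D_k)|.$$

An *$\epsilon$-solution* is a point with $\|\nabla f(x)\|\le\epsilon$ in the non-convex case, and with $f(x)-f^*\le\epsilon$ in the two convex cases. Let $T_\epsilon$ be the first $k$ for which $X_k$ is an $\epsilon$-solution. All assumptions on iteration $k$ below are needed only on the event $\{k<T_\epsilon\}\in\mathcal F_{k-1}$.

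### 2.1 Accuracy of the models and estimates

**Definition 2.1.** The model is *true*, written $I_k=1$, if for all $y$ with $\|y-X_k\|\le\Delta_k$,
$$\|\nabla f(y)-\nabla M_k(y)\|\le\kappa_{eg}\Delta_k,\qquad |f(y)-M_k(y)|\le\kappa_{ef}\Delta_k^2.$$
Otherwise it is *false* and $I_k=0$. The estimates are *tight*, written $J_k=1$, if both errors in $e_k$ are at most $\epsilon_F\Delta_k^2$. Otherwise they are *loose* and $J_k=0$. The iteration is *good* if $I_kJ_k=1$, and *bad* otherwise.

Let $S_k$ be the indicator of the event that the estimates are loose and the iteration is successful.

**Assumption 1.** There are constants $\alpha,\beta\in(0,1]$ and $\kappa_f,\kappa_r\ge0$ such that

- (i) $P(I_k=1\mid\mathcal F_{k-1})\ge\alpha$;
- (ii) $P(J_k=1\mid\mathcal F_{k-1/2})\ge\beta$;
- (iii) $\mathbb E\big[S_k\,(e_k-2\kappa_f\Delta_k^2)\mid\mathcal F_{k-1/2}\big]\le\kappa_r\Lambda_kr_k$.

By (i) and (ii), an iteration is good with probability at least $p:=\alpha\beta$, given $\mathcal F_{k-1}$.

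**Remark 2.1.** Parts (i) and (ii) are those of [1]. In place of (iii), that paper assumes
$$\mathbb E\big[|F_k^0-f(X_k)|\mid\mathcal F_{k-1/2}\big]\le\kappa_f\Delta_k^2,\qquad \mathbb E\big[|F_k^d-f(X_k+D_k)|\mid\mathcal F_{k-1/2}\big]\le\kappa_f\Delta_k^2.\tag{2.1}$$
Case (iii) in the proof of its Theorem 3.1 applies (2.1) on the event that the estimates are loose, and cancels the errors against the predicted reduction. That reduction is available only on successful iterations. The cancellation thus uses (2.1) *conditionally on $S_k=1$*, which gives our (iii) with $\kappa_r=0$.

Section 4 shows that (2.1) itself is insufficient. Appendix B confirms that (iii) with $\kappa_r=0$ restores Theorem 3.1 of [1] with its printed constants.

**Remark 2.2.** Allowing $\kappa_r>0$ weakens the hypothesis. For instance, (iii) holds whenever $\mathbb E[e_k\mid\mathcal F_{k-1/2}]\le\kappa_r\Lambda_kr_k$, a first-moment analogue of the gradient term in [9, (2.3)]. In the non-convex case, this is achieved by averaging at least $4V_f/(\kappa_r\Lambda_k\epsilon^2)^2$ independent unbiased samples of variance at most $V_f$ for each estimate.

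### 2.2 Analysis of the stopping time

Let $A_k=(f(X_{k+1})-f(X_k))^+$ be the ascent at iteration $k$. The general bound uses the following properties, which Section 3 verifies for STRME.

**Assumption 2.** There are constants $c,\hat\Lambda>0$ and $\theta\ge0$, and integers $j\ge0$ and $i_0$, such that $\mu_{\max}=\gamma^j\hat\Lambda$, $\mu_0=\gamma^{i_0}\hat\Lambda$, and

- (i) if the model is true, then $f(X_k+D_k)\le f(X_k)-4c\Lambda_kr_k$;
- (ii) a good iteration with $\Lambda_k\le\hat\Lambda$ is successful;
- (iii) $\mathbb E[A_k\mid\mathcal F_{k-1}]\le\theta\Lambda_kr_k$.

**Theorem 2.1.** *Let Assumptions 1(i), 1(ii) and 2 hold with $p>1/2$ and $\theta\le(2p-1)c(2\gamma)^{-j}$. Let $h:[0,\infty)\to(0,\infty)$ be non-decreasing, and suppose that $r_k\ge h(f(X_k)-f^*)$ for $k<T_\epsilon$. Then*
$$\mathbb E[T_\epsilon]\le\frac1{2p-1}\left(\frac1{c\hat\Lambda}\int_0^{t_0}\frac{dt}{h(t)}+|i_0|\right).\tag{2.2}$$

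**Remark 2.3.** A good iteration either moves $\Lambda_k$ one level towards $\hat\Lambda$ or decreases $f$ substantially. A bad iteration moves $\Lambda_k$ at most one level away. The subtracted gradient term pays for the ascent, and it can be omitted when $\theta=0$.

## 3 The method STRME with probabilistic models and estimates

STRME is Algorithm 2.1 with
$$m_k(x_k+d)=f_k+g_k^Td+\tfrac12d^TB_kd,\qquad \delta_k=\mu_k\|g_k\|.$$
In [1] the model is redrawn until $\|g_k\|>10^{-8}$. Here $m_k$ is the model that is kept, and the tolerance plays no role. Write $G_k$ for the random model gradient and $P_k=M_k(X_k)-M_k(X_k+D_k)$ for the predicted reduction.

The next assumption collects the conditions on the steps and parameters made in [1, Section 3].

**Assumption 3.** We have $\|B_k\|\le\kappa_{bhm}$ and
$$P_k\ge\frac{\kappa_{fcd}}2\|G_k\|\min\left\{\frac{\|G_k\|}{\|B_k\|},\Delta_k\right\}.\tag{3.1}$$
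Moreover $\mu_{\max}=\gamma^j\hat\Lambda$ and $\mu_0=\gamma^{i_0}\hat\Lambda$ for integers $j\ge0$ and $i_0$, and
$$\mu_{\max}\le\min\left\{\frac1{\kappa_{bhm}},\frac{\kappa_{fcd}}{8\kappa_{ef}}\right\},\qquad \hat\Lambda\le\frac{\kappa_{fcd}(1-\eta_1)}{8\kappa_{ef}},$$
$$\epsilon_F\le\min\left\{\frac{\eta_1\kappa_{fcd}}{8\mu_{\max}},\kappa_{ef}\right\},\qquad \kappa_f\le2\eta_1\kappa_{ef}.$$

Condition (3.1) appears in [1] both with and without the factor $1/2$. We use the weaker form.

### 3.1 One-step properties of STRME

**Lemma 3.1.** *Under Assumptions 1 and 3, STRME satisfies Assumption 2 with*
$$c=\frac{\kappa_{fcd}}{16(1+\kappa_{eg}\mu_{\max})^2},\qquad\theta=(1-\alpha)\kappa_r.$$

Theorem 2.1 therefore applies as soon as
$$p>\tfrac12\qquad\text{and}\qquad(1-\alpha)\kappa_r\le(2p-1)\,c\,(2\gamma)^{-j}.\tag{3.2}$$

**Remark 3.1.** If $\kappa_r=0$, then $f(X_k)$ is almost surely non-increasing, and (3.2) says only that $\alpha\beta>1/2$. By comparison, [1] asks for $\alpha\beta\ge4\gamma^2/(4\gamma^2+\gamma-1)$. For any fixed $\kappa_r>0$, uphill steps may be accepted, and (3.2) holds for all sufficiently large $\alpha,\beta<1$, independently of $\epsilon$.

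### 3.2 Complexity for non-convex problems

The next three theorems carry the same numbers as their counterparts in [1].

**Theorem 3.2.** *Let Assumptions 1 and 3 and condition (3.2) hold. For every $\epsilon>0$, the number of iterations until $\|\nabla f(X_k)\|\le\epsilon$ satisfies*
$$\mathbb E[T_\epsilon]\le\frac1{2\alpha\beta-1}\left(\frac{t_0}{c\hat\Lambda\,\epsilon^2}+|i_0|\right).$$

### 3.3 Complexity for convex problems

From now on we take $0<\epsilon<t_0$, since $T_\epsilon=0$ in the convex cases when $\epsilon\ge t_0$.

**Theorem 3.3.** *Let Assumptions 1 and 3 and condition (3.2) hold. Let $f$ be convex with a minimizer $x^*$, and let $\|x-x^*\|\le D$ whenever $f(x)\le f(x_0)$. The number of iterations until $f(X_k)-f^*\le\epsilon$ satisfies*
$$\mathbb E[T_\epsilon]\le\frac1{2\alpha\beta-1}\left(\frac{2D^2}{c\hat\Lambda\,\epsilon}+|i_0|\right).$$

### 3.4 Complexity for strongly convex problems

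**Theorem 3.4.** *Let Assumptions 1 and 3 and condition (3.2) hold, and let $f$ be $\sigma$-strongly convex. The number of iterations until $f(X_k)-f^*\le\epsilon$ satisfies*
$$\mathbb E[T_\epsilon]\le\frac1{2\alpha\beta-1}\left(\frac{1+\log(t_0/\epsilon)}{2\sigma c\hat\Lambda}+|i_0|\right).$$

**Remark 3.2.** The bounds in [1] have leading coefficient $pM/(2p-1)$, where $M$ depends on the weight $\nu$ in (1.2). Its Theorems 3.2 and 3.4 omit a factor $L^2$ that comes from its Theorem 3.1; we restore it for this comparison.

Put $w=(1-\nu)/(\nu L^2)$. The constraints in [1] give $w\le c/(2\gamma)$, so $w(1-1/\gamma)\le c/8$. The three values of $pM$ are then at least
$$\frac{16t_0}{c\hat\Lambda},\qquad\frac{16D^2}{c\hat\Lambda},\qquad\frac{4}{\sigma c\hat\Lambda}.$$
Our leading coefficients are thus smaller by a factor of at least eight for every admissible $\nu$. We also do not need to assume that $\nabla f$ is Lipschitz.

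## 4 A counterexample to the uncorrected statements

Fix any $\alpha,\beta\in(0,1)$. We construct a run of STRME that meets the printed hypotheses of [1] and has $P(T_\epsilon=\infty)>0$.

Let $f(x)=x^2/2$ on $\mathbb R$ and $x_0=1$. Choose
$$\gamma=2,\qquad\eta_1=\kappa_{fcd}=\tfrac12,\qquad\kappa_{ef}=\kappa_{eg}=\kappa_{bhm}=\kappa_f=1,$$
$$\epsilon_F=\tfrac14,\qquad\hat\Lambda=\tfrac1{64},\qquad\mu_0=\tfrac1{32},\qquad\mu_{\max}=\tfrac1{16}.$$
Use the models $f(X_k)+G_kd+d^2/2$ and their exact trust-region minimizers $D_k=-\Lambda_kG_k$. Then $\frac12\Lambda_kG_k^2\le P_k\le\Lambda_kG_k^2$. So Assumption 3 holds, even without the factor $1/2$ in (3.1).

Call an iteration *exact* if $G_k=X_k$ and both estimates are exact. Such an iteration is good and successful, and it multiplies $X_k$ by $1-\Lambda_k$. When $\Lambda_k=1/32$, let the iteration be exact. When $\Lambda_k=1/16$, let it be exact with probability $\alpha$. Otherwise, for a constant $K\ge1$, set
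$$G_k=-16KX_k,\qquad F_k^0=f(X_k),\qquad F_k^d=f(X_k+D_k)+\xi_k\Delta_k^2.$$
Here $\xi_k$ is drawn independently and equals $0$, $\frac12$, $-10$ with probabilities $\beta$, $\frac{19}{20}(1-\beta)$, $\frac1{20}(1-\beta)$.

Assumptions 1(i) and 1(ii) hold. Since $\mathbb E[|\xi_k|\mid\xi_k\ne0]=39/40\le\kappa_f$, condition (2.1) holds too, even conditionally on the estimates being loose.

In an inexact iteration $D_k=\Delta_k=KX_k$, so
$$0<f(X_k+D_k)-f(X_k)\le\tfrac32\Delta_k^2,\qquad\eta_1P_k\le8\Delta_k^2.$$
The step is therefore accepted exactly when $\xi_k=-10$. Between consecutive visits to $\Lambda_k=1/16$, the iterate is multiplied by independent, identically distributed factors. Each factor equals $1+K$ with probability $(1-\alpha)(1-\beta)/20$, and equals $15/16$ or $31/32$ otherwise.

For large $K$ the logarithms of these factors have positive mean. Their partial sums $\Sigma_m$ then tend to $+\infty$ almost surely, and so attain a minimum. Hence, for some $m$, the event that $\Sigma_l\ge\Sigma_m$ for all $l\ge m$ has positive probability. This probability does not depend on $m$, so we may take $m=0$.

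Thus, with positive probability, $X_k\ge X_1=31/32$ for all $k$. For $10^{-8}\le\epsilon\le0.4$ the redrawing rule is never triggered before $T_\epsilon$, and $\mathbb E[T_\epsilon]=\infty$ under both stopping criteria. This contradicts Theorems 3.2–3.4 of [1]. Its Theorem 3.1, which asserts that (1.2) decreases in expectation, also fails for large $K$, because an accepted inexact step multiplies (1.2) by $(1+K)^2$.

**Remark 4.1.** The example satisfies Assumption 1(iii) with a $\kappa_r$ of order $K^2$. So some restriction linking $\kappa_r$ to the probabilities, as in (3.2), is necessary.

## 5 Conclusion

The complexity bounds for STRME require control of the estimation error on accepted steps, which the printed hypotheses of [1] do not provide. With that correction, all three bounds follow from one potential that subtracts a gradient term and penalizes a badly scaled step parameter. The argument uses only the update rule and the three properties in Assumption 2, so it applies to any method that shares them.

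## 6 Appendix

### A: Proofs of the results in Sections 2 and 3

**Proof of Theorem 2.1.** Write $\Lambda_k=\gamma^{i_k}\hat\Lambda$, so that $i_k\le j$ is an integer. Put
$$H_k=c\,(2\gamma)^{-i_k^+}\Lambda_kr_k\ \text{ for }k<T_\epsilon,\qquad H_k=0\ \text{ for }k\ge T_\epsilon,$$
and define
$$\Phi_k=f(X_k)-f^*-H_k,\qquad V_k=|i_k|+\frac1{c\hat\Lambda}\int_0^{\Phi_k}\frac{dt}{h(t)}.$$
Note that $0\le H_k\le c\Lambda_kr_k$. On the event $\{\Phi_k<0\}\in\mathcal F_{k-1}$ we have $k<T_\epsilon$, and a true model would give $f(X_k+D_k)<f^*$ by Assumption 2(i). Since $\alpha>0$, this event is null. Hence $\Phi_k\ge0$ and $V_k\ge0$ almost surely.

Let $k<T_\epsilon$ and $a_k=1/(c\hat\Lambda h(\Phi_k))$. Because $h$ is non-decreasing,
$$V_{k+1}-V_k\le|i_{k+1}|-|i_k|+a_k(\Phi_{k+1}-\Phi_k),\qquad a_kc\hat\Lambda r_k\ge1.\tag{6.1}$$
Let $W_k=1$ if iteration $k$ is good, and $W_k=-1$ if it is bad. We claim that
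$$V_{k+1}-V_k\le-W_k(1+a_kH_k)+a_kA_k.\tag{6.2}$$
This follows from (6.1) in each of three cases.

- *Bad iteration.* Here $|i_k|$ grows by at most $1$. Discarding $-H_{k+1}$ gives $\Phi_{k+1}-\Phi_k\le A_k+H_k$.
- *Good and failed.* Assumption 2(ii) forces $i_k\ge1$, so $|i_k|$ drops by $1$. The iterate is unchanged, so $k+1<T_\epsilon$ and $H_{k+1}=2H_k$. Thus $\Phi_{k+1}-\Phi_k=-H_k$.
- *Good and successful.* By Assumption 2(i),
$$\Phi_{k+1}-\Phi_k\le-4c\Lambda_kr_k+H_k\le-H_k-2c\Lambda_kr_k.$$
If $i_k<0$, then $|i_k|$ drops by $1$. If $i_k\ge0$, then $|i_k|$ grows by at most $1$, while $2a_kc\Lambda_kr_k\ge2$.

Now $a_k$ and $H_k$ are $\mathcal F_{k-1}$-measurable, and
$$\mathbb E[W_k\mid\mathcal F_{k-1}]\ge2p-1,\qquad\mathbb E[A_k\mid\mathcal F_{k-1}]\le\theta\Lambda_kr_k\le(2p-1)H_k.$$
So (6.2) gives $\mathbb E[V_{k+1}\mid\mathcal F_{k-1}]\le V_k-(2p-1)$ on $\{k<T_\epsilon\}$. By induction on $N$,
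$$\mathbb E\big[V_{\min\{N,T_\epsilon\}}\big]+(2p-1)\,\mathbb E\big[\min\{N,T_\epsilon\}\big]\le V_0.$$
Drop the first term, let $N\to\infty$ and use $\Phi_0\le t_0$ to obtain (2.2). ∎

**Proof of Lemma 3.1.** Since $\Lambda_k\le1/\kappa_{bhm}$, condition (3.1) reads
$$P_k\ge\frac{\kappa_{fcd}}2\Lambda_k\|G_k\|^2=\frac{\kappa_{fcd}}{2\Lambda_k}\Delta_k^2.\tag{6.3}$$

(i) A true model has $\|\nabla f(X_k)\|\le(1+\kappa_{eg}\mu_{\max})\|G_k\|$. By (6.3) and $\Lambda_k\le\kappa_{fcd}/(8\kappa_{ef})$,
$$f(X_k)-f(X_k+D_k)\ge P_k-2\kappa_{ef}\Delta_k^2\ge\tfrac12P_k\ge4c\Lambda_kr_k.\tag{6.4}$$

(ii) On a good iteration with $\Lambda_k\le\hat\Lambda$, the bound $\epsilon_F\le\kappa_{ef}$ and (6.3) give
$$F_k^0-F_k^d\ge P_k-4\kappa_{ef}\Delta_k^2\ge\Big(1-\frac{8\kappa_{ef}\Lambda_k}{\kappa_{fcd}}\Big)P_k\ge\eta_1P_k.$$

(iii) On a successful iteration, $f(X_k+D_k)-f(X_k)\le e_k-\eta_1P_k$. By (6.3) and Assumption 3,
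$$\eta_1P_k\ge\frac{\eta_1\kappa_{fcd}}{2\mu_{\max}}\Delta_k^2\ge2\max\{\epsilon_F,\kappa_f\}\,\Delta_k^2.\tag{6.5}$$
So an uphill step can be accepted only with loose estimates. Let $U_k$ be the indicator of $f(X_k+D_k)>f(X_k)$. Then
$$A_k=U_kS_k\big(f(X_k+D_k)-f(X_k)\big)\le U_kS_k(e_k-2\kappa_f\Delta_k^2).$$
The variable $U_k$ is $\mathcal F_{k-1/2}$-measurable, and $U_k\le1-I_k$ by (6.4). Assumption 1(iii) therefore gives $\mathbb E[A_k\mid\mathcal F_{k-1/2}]\le(1-I_k)\kappa_r\Lambda_kr_k$. Conditioning on $\mathcal F_{k-1}$ finishes the proof. ∎

**Proof of Theorems 3.2–3.4.** By Lemma 3.1 and (3.2), it remains to choose $h$ in Theorem 2.1.

*Non-convex case.* Take $h\equiv\epsilon^2$. The integral in (2.2) equals $t_0/\epsilon^2$.

*Convex case.* Let $t=f(x)-f^*>0$ and $s=\min\{1,t_0/t\}$. By convexity, $f(x^*+s(x-x^*))\le f(x_0)$, so $s\|x-x^*\|\le D$. Convexity also gives $t\le\|\nabla f(x)\|\,\|x-x^*\|$. Hence $\|\nabla f(x)\|\ge\min\{t,t_0\}/D$, and we may take
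$$h(t)=\big(\min\{\max\{t,\epsilon\},t_0\}\big)^2/D^2.$$
The integral equals $D^2(2/\epsilon-1/t_0)\le2D^2/\epsilon$.

*Strongly convex case.* Minimizing both sides of $f(y)\ge f(x)+\nabla f(x)^T(y-x)+\frac\sigma2\|y-x\|^2$ over $y$ gives $\|\nabla f(x)\|^2\ge2\sigma(f(x)-f^*)$. Take $h(t)=2\sigma\max\{t,\epsilon\}$. The integral equals $(1+\log(t_0/\epsilon))/(2\sigma)$. ∎

### B: A related lemma on the original Lyapunov function

This part is not used above. It shows that the correction in Remark 2.1 also restores Theorem 3.1 of [1]. Put $Y_k=\Lambda_kr_k$ and $\Psi_k=f(X_k)-f^*+wY_k$ with $w=(1-\nu)/(\nu L^2)$, so that $\nu\Psi_k$ is the function (1.2).

**Lemma 6.1.** *Let $\nabla f$ be $L$-Lipschitz. Let Assumption 1 hold with $\kappa_r=0$, and let Assumption 3 hold without the factor $1/2$ in (3.1), as in [1, Assumption 3]. If*
$$w\le\min\left\{\frac c{2\gamma},\frac{\eta_1\kappa_{fcd}}{8\gamma L^2\mu_{\max}^2}\right\},\qquad p\ge\frac{4\gamma^2}{4\gamma^2+\gamma-1},$$
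*then $\mathbb E[\Psi_{k+1}-\Psi_k\mid\mathcal F_{k-1}]\le-\frac12p(1-1/\gamma)\,wY_k$.*

**Proof.** The lower bounds (6.3) and (6.5) now hold with an extra factor $2$. A failed iteration changes $\Psi_k$ by $-(1-1/\gamma)wY_k$. On a successful one, $r_{k+1}\le2r_k+2L^2\Delta_k^2$, and so
$$wY_{k+1}\le2\gamma wY_k+\tfrac14\eta_1P_k.$$
If the model is also true, then $2\gamma wY_k\le cY_k\le P_k/16$, and (6.4) gives $\Psi_{k+1}-\Psi_k\le-wY_k$. If it is false, then $\Psi_{k+1}-\Psi_k\le2\gamma wY_k+e_k-\frac34\eta_1P_k$. By the doubled form of (6.5), in every case
$$\Psi_{k+1}-\Psi_k\le-I_k(1-1/\gamma)wY_k+(1-I_k)\big[2\gamma wY_k+S_k(e_k-2\kappa_f\Delta_k^2)\big].$$
By Assumption 1 and $\alpha\ge p$, the conditional mean of the right side is at most $-[p(1-1/\gamma)-2\gamma(1-p)]\,wY_k$. The condition on $p$ is equivalent to $2\gamma(1-p)\le\frac12p(1-1/\gamma)$, which gives the claim. ∎
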